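\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\def\x{{\mathbf x}}
\def\uu{{\mathbf u}}
\def\e{{\mathbf e}}
\def\D{{\mathbf D}}
\def\gama{{\boldsymbol \gamma}}
\def\E{{\mathbb E}}
\def\Risk{{\mathcal R}}
\def\U{{\mathcal U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Recovery from Risk in Over-Realized Dictionary Learning:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary learned from $k$-sparse signals may have more atoms than the one that generated them. The main theorem of Sulam, You and Zhu bounds the recovery error of such an estimate by its one-sparse empirical risk, minus a coherence term, plus a generalization gap. We show that this theorem is false as stated for every $k\ge2$, so that it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem for all $k$. It consists of two inequalities: one keeps the original left-hand side and repairs the coherence term, and the other controls recovery by the \emph{excess} risk. At the population level, each is attained with equality for every $k$. For $k=1$, both give the original theorem in full, with a smaller sampling error that involves neither the ambient dimension nor the size of the estimate. The proof uses only pointwise bounds on an inner product and one union bound.
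\end{abstract}

\section{Introduction}

Dictionary learning seeks a matrix of unit-norm atoms in which given signals have sparse representations. When the signals come from a ground-truth dictionary $\D_0$ with $p$ atoms, an estimate $\hat\D$ can be judged by how well it fits the data, or by how close it comes to containing the true atoms. \citet{sulam2020} observed experimentally that both criteria can improve when $\hat\D$ is \emph{over-realized}, that is, given $p'>p$ atoms. Their main result, Theorem~3.2, connects the two criteria by an inequality.\footnote{Numbering and constants refer to the arXiv text. We have not compared it with the journal version.} Their argument splits the coding residual into three terms, estimates these using independence and a restricted isometry bound, and then invokes the uniform convergence theorem of \citet{gribonval2015}.

Anyone looking for a shorter argument meets a prior question: \emph{is the inequality true?} It is for sparsity $k=1$. For every $k\ge2$ it is not, and it fails even for an estimate that recovers an incoherent $\D_0$ exactly. Shrinking or deleting its coherence term does not help.

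This leads to a second question: \emph{what is the right inequality, and how little is needed to prove it?} Our answer rests on two observations. First, there is no need to know which atom is selected to code a signal, because one bound on the correlation serves for all atoms. Second, this bound sees the estimate only through $p+1$ numbers in $[0,1]$, and rounding these numbers takes the place of a uniform convergence theorem. We obtain the original statement for $k=1$, with a better rate, and a corrected statement for $k\ge2$.

Apart from \citet{sulam2020}, the closest work is that of \citet{schnass2014,schnass2015} on local identification with $p'=p$. From there we take the view of the one-sparse loss as a maximal response, the averaging over permutations of the coefficients, and the insight that a gap between the two largest coefficients governs identifiability. The bounds below differ in being global and in allowing any $p'$. Bounding a correlation by one leading term plus a coherence term is classical \citep{tropp2004}, and Sulam et al.\ do so in their analysis of distillation. Generalization bounds for dictionaries are commonly obtained by covering the set of dictionaries \citep{vainsencher2011,gribonval2015}. Our rounding step is instead a one-sided instance of bracketing \citep{vdvw1996}, combined with the lower-tail inequality of \citet{maurer2003}, whose short proof we include. In the opposite, undersized regime, \citet{peng2026} deduce recovery of the most frequent atoms from a small loss. We know of no earlier correction or alternative proof of the theorem considered here.

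\paragraph{Overview} Section~\ref{sec:prelim} fixes the model and recalls the claimed bound. Section~\ref{sec:main} gives the counterexamples and the corrected theorem. Section~\ref{sec:sharp} examines its tightness, and Section~\ref{sec:final} its limitations. Appendix~\ref{app:main} contains the entire proof of the theorem.

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal D_p$ be the set of $d\times p$ matrices with unit-norm columns. Fix $p\ge2$, a sparsity $1\le k\le p$, and $\D_0\in\mathcal D_p$ with atoms $\D^0_i$ and mutual coherence $\mu=\max_{i\ne j}|\langle\D^0_i,\D^0_j\rangle|$. A signal is $\x=\D_0\gama$, where $\gama$ vanishes outside a uniformly random $k$-subset $S\subseteq[p]$ and has i.i.d.\ entries on $S$, drawn from a law $\mathcal P$ of mean zero and variance one. Thus $\E[\gama\gama^T]=\frac kp\mathbf I$ and $\E\|\x\|_2^2=k$. The training samples $\x_1,\dots,\x_n$ are independent copies of $\x$.

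We identify an estimate $\hat\D\in\mathcal D_{p'}$ with its set of columns. The definitions below are given for any nonempty compact set $\U$ of unit vectors.

\paragraph{Recovery}
Let $\rho_i(\U)=\max_{\uu\in\U}|\langle\D^0_i,\uu\rangle|$ measure how well the $i$-th true atom is matched. The recovery error, written $d(\D_0,\U)$ by \citet{sulam2020}, is
\begin{equation}\label{eq:dist}
\delta(\U)\coloneqq\frac1p\sum_{i=1}^p\min_{\uu\in\U}\min_{\sigma=\pm1}\|\D^0_i-\sigma\uu\|_2^2=\frac2p\sum_{i=1}^p\bigl(1-\rho_i(\U)\bigr).
\end{equation}
Their cross-dictionary coherence $\nu(\U)\in[0,1]$ is the maximum over $\uu\in\U$ of the \emph{second} largest of the $p$ numbers $|\langle\D^0_i,\uu\rangle|$.

\paragraph{Risk and generalization}
The one-sparse loss is
\begin{equation}\label{eq:loss}
f^{[1]}_\x(\U)\coloneqq\min_{\uu\in\U,\ \alpha\in\mathbb R}\tfrac12\|\x-\alpha\uu\|_2^2=\tfrac12\Bigl(\|\x\|_2^2-\max_{\uu\in\U}\langle\x,\uu\rangle^2\Bigr).
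\end{equation}
We write $\Risk(\U)=\E f^{[1]}_\x(\U)$ for the risk and $\Risk_n(\U)=\frac1n\sum_{\ell=1}^n f^{[1]}_{\x_\ell}(\U)$ for the empirical risk. Theorem~3.2 of \citet{sulam2020} asserts that, with overwhelming probability, any $\hat\D\in\mathcal D_{p'}$ satisfies
\begin{equation}\label{eq:claim}
\frac k4\,\delta(\hat\D)\le\Risk_n(\hat\D)-c\,\zeta_k(k-1)+\mathcal O\left(\sqrt{\frac{dp'\log n}{n}}\right)
\end{equation}
with $c=1$, where $\zeta_k=\max\{0,\,1-(k-2)\mu-2\nu(\hat\D)^2\}$. The calculation in their appendix ends with $c=1/2$ instead.

The last term of \eqref{eq:claim} comes from \citet{gribonval2015}. It carries a concentration assumption on the data, which is verified there for bounded and sub-Gaussian signals. We will need only $M\coloneqq\E\|\x\|_2^4<\infty$. Note that $M\le k^4\,\E_{\gamma\sim\mathcal P}[\gamma^4]$.

\section{Bounding recovery by risk}
\label{sec:main}

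We begin by testing \eqref{eq:claim} on three examples, each for an arbitrary $k\ge2$. In each of them $\hat\D$ is fixed, so $\Risk_n(\hat\D)\to\Risk(\hat\D)$ almost surely. Consequently, if
\begin{equation}\label{eq:fail}
\frac k4\,\delta(\hat\D)>\Risk(\hat\D)-c\,\zeta_k(k-1),
\end{equation}
then almost surely \eqref{eq:claim} fails for all large $n$, whatever the hidden constant.

\begin{example}[$c=1$ fails at exact recovery]\label{ex:exact}
Take any $\mathcal P$ and any $\D_0$ with $k\mu<1/2$, and let $\hat\D=[\D_0,\D_0]$. Then $\delta=0$, $\nu=\mu$ and $\zeta_k\ge1-k\mu>1/2$. Approximating $\x$ by $\gamma_i\D^0_i$ with $i=\min S$ gives $\Risk(\hat\D)\le(k-1)/2$. Hence \eqref{eq:fail} holds with $c=1$.
\end{example}

\begin{example}[Every $c>0$ fails]\label{ex:one}
Take any $\mathcal P$, any $d\ge k+2$, and $p=d+1$. Let $\D_0$ consist of $\e_1$, followed by the $d$ vertices of a regular simplex inscribed in the unit sphere of $\e_1^\perp$, so that $\mu=1/(d-1)<1/k$. Let all $p'$ columns of $\hat\D$ equal $\e_1$. Then $(\rho_i)_i=(1,0,\dots,0)$, $\nu=0$ and $\langle\x,\e_1\rangle=\gamma_1$, whence
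\[
\Risk(\hat\D)=\frac k2\Bigl(1-\frac1p\Bigr)=\frac k4\,\delta(\hat\D),\qquad \zeta_k=1-(k-2)\mu>0 .
\]
So \eqref{eq:fail} holds for every $c>0$.
\end{example}

\begin{example}[$c=0$ fails too]\label{ex:all}
Keep the last $\D_0$ and let $\mathcal P$ be uniform on $\{\pm1\}$. As $k\mu<1$, any $k+1$ atoms have a strictly diagonally dominant Gram matrix and are linearly independent. Hence none of the $2^k\binom pk$ possible signals is zero or parallel to a true atom. Let $\hat\D$ list all these signals, normalized. Then $\Risk(\hat\D)=0$ while $\delta(\hat\D)>0$.
\end{example}

The repeated columns play no role: both sides of \eqref{eq:fail} are continuous in $\hat\D$, so all three examples survive small perturbations. The error lies in the upper bound of Lemma~3.1 of \citet{sulam2020}. Its proof holds the selected atom fixed while averaging over the coefficients, although the selection depends on them. It also evaluates the mean of a term belonging to \emph{one} index of $S$ as $\frac kp\sum_{i}$, which is the mean of a sum over all $k$ indices. Both steps are harmless when $k=1$.

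\subsection{Corrected recovery guarantees}

Let $a\ge b$ be the two largest of $|\gamma_1|,\dots,|\gamma_p|$, and let $r=\|\gama\|_1-a$. Define
\[
\kappa\coloneqq\E[a^2-b^2],\qquad \beta(\nu)\coloneqq\tfrac12\bigl(k-\E[(a+\nu r)^2]\bigr).
\]
The constant $\kappa$ and the function $\beta$ depend only on $k$ and $\mathcal P$. For $k=1$ we have $b=r=0$, so that $\kappa=1$ and $\beta\equiv0$. We first state the bounds for the population risk.

\begin{lemma}\label{lem:main}
Every nonempty compact set $\U$ of unit vectors satisfies
\[
\frac k4\,\delta(\U)\le\Risk(\U)+\frac{k(k-1)}2\,\nu(\U)
\qquad\text{and}\qquad
\frac\kappa4\,\delta(\U)\le\Risk(\U)-\beta\bigl(\nu(\U)\bigr).
\]
\end{lemma}

The lemma needs no moment beyond the variance, and any uniform bound on $\Risk-\Risk_n$ turns it into a statement about training data. Because it allows infinite sets $\U$, however, we can do without such a bound, and obtain a better rate.

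\begin{theorem}\label{thm:main}
Assume $M=\E\|\x\|_2^4<\infty$. Let $n\ge1$, $t>0$ and
\[
\eta=\sqrt{\frac{M\,((p+1)\log n+t)}{2n}}+\frac{k^2}{n}.
\]
With probability at least $1-e^{-t}$, simultaneously for all $p'\ge1$ and all $\hat\D\in\mathcal D_{p'}$,
\begin{align}
\frac k4\,\delta(\hat\D)&\le\Risk_n(\hat\D)+\frac{k(k-1)}2\,\nu(\hat\D)+\eta,\label{eq:A}\\
\frac\kappa4\,\delta(\hat\D)&\le\Risk_n(\hat\D)-\beta\bigl(\nu(\hat\D)\bigr)+\eta.\label{eq:B}
\end{align}
\end{theorem}

Three comments are in order. First, for $k=1$ both inequalities read $\frac14\delta\le\Risk_n+\eta$. For $p'\ge p$, the choice $t=dp'\log n$ then gives \eqref{eq:claim} in full, with probability at least $1-n^{-dp'}$. The choice $t=p\log n$ improves the remainder to $\mathcal O(\sqrt{p\log n/n})$, with probability at least $1-n^{-p}$.

Second, for $k\ge2$, inequality \eqref{eq:A} is the original claim with $\zeta_k$ replaced by $-k\nu/2$. Example~\ref{ex:all} shows that the change of sign cannot be avoided.

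Third, the purpose of subtracting $\zeta_k(k-1)$ was to discount the risk that even $\D_0$ incurs when $k$-sparse signals are coded with one atom. Inequality \eqref{eq:B} achieves this. Indeed, the true atom with the largest coefficient has squared correlation at least $(a-\mu r)_+^2\ge a^2-2\mu ar$ with $\x$. Since $\E[(a+r)^2]=\E\|\gama\|_1^2\le k^2$, it follows that
\[
\Risk(\D_0)-\beta(\nu)\le(\mu+\nu)\,\E[ar]+\tfrac12\nu^2\,\E[r^2]\le\tfrac12k^2(\mu+\nu).
\]
Therefore \eqref{eq:B} bounds recovery by the excess risk:
\[
\frac\kappa4\,\delta(\hat\D)\le\Risk_n(\hat\D)-\Risk(\D_0)+\frac{k^2}2\bigl(\mu+\nu(\hat\D)\bigr)+\eta .
\]

The proofs, given in Appendix~\ref{app:main}, run as follows. An estimated atom $\uu$ has correlation above $\nu$ with at most one true atom. This bounds $\langle\x,\uu\rangle^2$ by an expression free of $\uu$, and taking its mean gives the lemma. For the theorem, we round $\rho_1,\dots,\rho_p$ and $\nu$ upwards and add to $\hat\D$ every unit vector compatible with the rounded values. This can only lower the empirical risk, it barely changes $\delta$ and $\nu$, and it leaves at most $n^{p+1}$ sets to consider.

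\section{Tightness of the guarantees}
\label{sec:sharp}

Both bounds of Lemma~\ref{lem:main} are attained for every $k$ and every $\mathcal P$. The computation in Example~\ref{ex:one}, which also applies to $k=1$, gives equality in the first. For the second, let $\D_0$ be an orthonormal basis, so that $\nu=0$ for every subset of its atoms. Keeping all atoms gives $\delta=0$ and $\Risk=\beta(0)$. Removing one atom gives $\delta=2/p$. It also lowers the largest squared correlation from $a^2$ to $b^2$ whenever that atom carries the largest coefficient, so that
\[
\Risk=\beta(0)+\frac{\kappa}{2p}=\beta(0)+\frac\kappa4\,\delta .
\]
Thus neither $\beta(0)$ nor $\kappa$ can be increased in the lemma.

\subsection{Guarantees for flat coefficients}

Let $k\ge2$. If $|\gamma|$ is not almost surely constant under $\mathcal P$, then with positive probability exactly one of the $k$ magnitudes exceeds a suitable threshold, so $\kappa>0$. Hence \eqref{eq:B} degenerates for just one law, the uniform law on $\{\pm1\}$. This is the flat case singled out by \citet[Example~3.1]{schnass2014}. Here the excess risk controls a power of the recovery error, as we prove in Appendix~\ref{app:flat}.

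\begin{proposition}\label{prop:flat}
Let $\mathcal P$ be uniform on $\{\pm1\}$, and let $t$ and $\eta$ be as in Theorem~\ref{thm:main}. With probability at least $1-e^{-t}$, for all $p'$ and all $\hat\D\in\mathcal D_{p'}$,
\[
\frac12\left(\frac{\delta(\hat\D)}2-\frac{k-1}p\right)_+^k\le\Risk_n(\hat\D)-\beta\bigl(\nu(\hat\D)\bigr)+\eta .
\]
\end{proposition}

The shift and the exponent are both needed. Removing $m<p$ atoms from an orthonormal $\D_0$ gives $\delta/2=m/p$ and $\Risk-\beta(0)=\frac12\binom mk/\binom pk$. This is zero for $m=k-1$, and it never exceeds $\frac12(\delta/2)^k$.

\section{Final Remarks}
\label{sec:final}

The principle proposed by \citet{sulam2020}, that recovery is bounded by the empirical risk, a model-dependent term and a sampling error, survives and has an elementary proof. Their specific inequality holds for $k=1$ only. For $k\ge2$, Theorem~\ref{thm:main} replaces it and does not imply it. Our counterexamples do not bear on their experiments, their distillation theorem, or the lower bound in their Lemma~3.1.

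In the corrected bounds, additional atoms are paid for only through $\nu(\hat\D)$. As in the original statement, this quantity depends on the unknown $\D_0$, and a single atom that mixes two true ones can make it large. Example~\ref{ex:all} shows that some penalty for mixed atoms is necessary. It would be useful to have one that discounts atoms which are rarely used.

\newpage
\begin{center}
\Large\textbf{Appendix}
\end{center}
\appendix

\section{Corrected Recovery Guarantees}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We drop the argument $\U$ from $\rho_i$, $\nu$, $\delta$ and $\Risk$. By \eqref{eq:loss},
\[
k-2\Risk=\E\max_{\uu\in\U}\langle\x,\uu\rangle^2 .
\]
Fix $\uu\in\U$ and put $c_i=|\langle\D^0_i,\uu\rangle|$. Then $|\langle\x,\uu\rangle|\le\sum_ic_i|\gamma_i|$, we have $c_i\le\rho_i\le1$, and at most one $c_i$ exceeds $\nu$.

\medskip\noindent\textbf{First bound.}
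Since $c_i^2\le\rho_i$ and $c_ic_j\le\nu$ for $i\ne j$,
\[
\langle\x,\uu\rangle^2\le\sum_i\rho_i\gamma_i^2+\nu\sum_{i\ne j}|\gamma_i\gamma_j|\le\sum_i\rho_i\gamma_i^2+\nu(k-1)\|\gama\|_2^2 .
\]
The right side does not depend on $\uu$. Maximizing over $\uu$ and using $\E\gamma_i^2=k/p$ and \eqref{eq:dist}, we get $k-2\Risk\le k(1-\delta/2)+k(k-1)\nu$, as required.

\medskip\noindent\textbf{Second bound.}
Let $I$ be the index of the largest $|\gamma_i|$, with ties broken uniformly at random. The law of $\gama$ is invariant under permutations, so $I$ is uniform on $[p]$ and independent of $(a,b,r)$.

Lowering the entry $|\gamma_I|$ from $a$ to $b$ leaves magnitudes that are all at most $b$ and sum to $b+r$. Their sum with weights $c_i$ is therefore at most $\nu(b+r)+(1-\nu)b=b+\nu r$. Restoring the part removed,
\[
|\langle\x,\uu\rangle|\le\rho_I(a-b)+b+\nu r=\rho_I\,(a+\nu r)+(1-\rho_I)(b+\nu r).
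\]
By convexity of the square, and since $(a+\nu r)^2-(b+\nu r)^2\ge a^2-b^2$,
\[
\langle\x,\uu\rangle^2\le(a+\nu r)^2-(1-\rho_I)(a^2-b^2).
\]
Again the right side does not depend on $\uu$. As $\E[1-\rho_I]=\delta/2$, independence gives $k-2\Risk\le\E[(a+\nu r)^2]-\kappa\delta/2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G=\{\frac1n,\frac2n,\dots,1\}$. For $\theta=(\theta_0,\dots,\theta_p)\in G^{p+1}$, define the compact set
\[
\U_\theta=\bigl\{\uu:\ \|\uu\|_2=1,\ \ \nu(\{\uu\})\le\theta_0,\ \ |\langle\D^0_i,\uu\rangle|\le\theta_i\text{ for all }i\in[p]\bigr\}.
\]
These sets do not depend on the sample. We discard the empty ones.

\medskip\noindent\textbf{Union bound.}
The variable $Z=f^{[1]}_\x(\U_\theta)$ lies in $[0,\frac12\|\x\|_2^2]$, so $\E Z^2\le M/4$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $\lambda>0$ satisfies
\[
\E e^{-\lambda Z}\le1-\lambda\,\E Z+\lambda^2M/8\le\exp\bigl(-\lambda\,\E Z+\lambda^2M/8\bigr).
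\]
For $s>0$, independence of the samples and Markov's inequality with $\lambda=4s/M$ give
\[
\Pr\bigl[\Risk(\U_\theta)>\Risk_n(\U_\theta)+s\bigr]\le e^{-2ns^2/M}.
\]
For $s=\eta-k^2/n$, the right side equals $n^{-(p+1)}e^{-t}$. So with probability at least $1-e^{-t}$ we have $\Risk(\U_\theta)\le\Risk_n(\U_\theta)+s$ for all $\theta$. Assume that this event occurs.

\medskip\noindent\textbf{Rounding.}
Given any $\hat\D$, round $\nu(\hat\D),\rho_1(\hat\D),\dots,\rho_p(\hat\D)$ up to $G$, and call the result $\theta$. Each number grows by at most $1/n$, and $\hat\D\subseteq\U_\theta$. Adding atoms cannot increase the loss, so
\[
\Risk(\U_\theta)\le\Risk_n(\hat\D)+s,\qquad
\delta(\U_\theta)\ge\delta(\hat\D)-\frac2n,\qquad
\nu(\U_\theta)\le\nu(\hat\D)+\frac1n .
\]
Substitute these into Lemma~\ref{lem:main} for $\U_\theta$. In the first bound, rounding costs at most $\frac k{2n}+\frac{k(k-1)}{2n}\le\frac{k^2}n$. In the second, since $0\le-\beta'\le\E[r(a+r)]$ on $[0,1]$, it costs at most
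\[
\frac{\kappa}{2n}+\frac{\E[r(a+r)]}{n}\le\frac{\E[(a+r)^2]}{n}=\frac{\E\|\gama\|_1^2}{n}\le\frac{k^2}{n}.
\]
As $s+k^2/n=\eta$, this proves \eqref{eq:A} and \eqref{eq:B}.
\end{proof}

\section{Guarantees for Flat Coefficients}
\label{app:flat}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Here $a=1$ and $r=k-1$. Let $\U$ be as in Lemma~\ref{lem:main} and put $\rho_S=\max_{i\in S}\rho_i$. Every $\uu\in\U$ satisfies
\[
\langle\x,\uu\rangle^2\le(\rho_S+\nu r)^2\le(1+\nu r)^2-(1-\rho_S).
\]
Maximizing over $\uu$ and taking expectations,
\[
2\bigl(\Risk-\beta(\nu)\bigr)\ge\E[1-\rho_S]\ge\E\prod_{i\in S}(1-\rho_i)\ge\Bigl(\frac\delta2-\frac{k-1}p\Bigr)_+^k .
\]
For the last step, draw the elements of $S$ one at a time. Before each draw, at most $p$ indices remain, and their values $1-\rho_i$ sum to at least $(p\delta/2-(k-1))_+$. So each factor has conditional mean at least $(\delta/2-(k-1)/p)_+$.

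Now apply this bound to $\U_\theta$, on the event used in the proof of Theorem~\ref{thm:main}. The map $y\mapsto y_+^k$ is nondecreasing and $k$-Lipschitz on $(-\infty,1]$, so rounding costs at most $\frac k{2n}+\frac{k(k-1)}n\le\frac{k^2}n$.
\end{proof}

\end{document}
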